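\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Recovering Every Subset in Many-Access Gaussian Channels: Sharp Threshold and a Maximal-Error Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study subset recovery over the Gaussian multiple-access channel with a shared deterministic codebook, when the error probability must be small for every transmitted subset. The power $P$ is fixed, and the number $K$ of active users tends to infinity at most linearly in the blocklength $n$. For $K=\beta n$ and $n^d$ codewords, $d>1$, we prove that the sharp threshold is $\beta=1/(2(d-1))$. This equals the average-error threshold and is twice the load reached by the random-coding argument for superimposed codes. At the next order the two error criteria separate. At any fixed error level below $1/2$, the maximal-error sum rate is asymptotically at least $\frac12\log(e/2)\approx0.153$ nat below the rate $\frac12\log(KP)$ achievable on average. For $K=o(\sqrt n)$, codebooks built from low-rank positive semidefinite matrices lose at most $1/4$ nat. As $\beta\to\infty$ with $\beta P$ below an explicit constant, the optimal loss tends to exactly $1/2$ nat. Decoding is by exhaustive search, and the exact loss at a fixed load remains open.
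\end{abstract}

\section{Introduction}

In unsourced random access, many devices use one codebook and the receiver reports which messages were sent \cite{Polyanskiy}. The many-access regime lets the number $K$ of active devices grow with the blocklength $n$ \cite{Chen}. Mirhosseini \cite{Mir} recently studied $K=\beta n$ users sharing $n^d$ random spherical codewords of fixed power $P$, and used the geometry of the transmitted subset to guide the decoder. As is usual in this area, the subset in \cite{Mir} is independent of the codebook. Messages in a deployed network, however, may be correlated, repeated, or chosen by someone who knows the code. One then needs a single codebook under which \emph{every} subset is decodable.

With one transmitter, discarding half of the codewords turns an average guarantee into a maximal one. This fails with several transmitters, and Dueck \cite{Dueck} gave a discrete channel whose two capacity regions differ. For a fixed number of Gaussian users with separate codebooks, time division still attains the sum capacity under maximal error. Users who share a codebook cannot be scheduled in this way. The classical substitute is a Euclidean superimposed code, in which all $K$-fold sums are separated by a fixed fraction of the codeword length. Ericson and Gy\"orfi \cite{EG} obtained such codes with sum rate $(\frac14-o(1))\log K$, whereas the upper bound of F\"uredi and Ruszink\'o \cite{FR} is $(\frac12+o(1))\log K$. The larger value is also the average-error threshold of Gaussian codebooks, as shown by Reeves, Xu and Zadik \cite{RXZ}.

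We prove that the factor of two need not be paid. In the scaling of \cite{Mir}, every subset can be recovered if $\beta<1/(2(d-1))$, and no larger threshold is possible (Theorem~\ref{thm:threshold}). This threshold exceeds the necessary condition $\beta\le1/(2d)$ stated in \cite{Mir}, which counts ordered tuples of messages instead of subsets. Our codes allow some sums to lie very close together, so they bypass the minimum-distance problem of \cite{EG,FR} without settling it.

The worst case nevertheless has a price. Sums of many codewords must crowd somewhere, and this costs every codebook at least $1.33$ dB relative to average error (Theorems~\ref{thm:gap} and \ref{thm:avg}). As $\beta\to\infty$ with $\beta P$ small enough, the optimal cost tends to $4.34$ dB (Theorems~\ref{thm:heavy} and \ref{thm:gauss}). At light load the cost is lower. Placing the codewords near a cone, a designed counterpart of the hemispherical subsets of \cite{Mir}, reduces it to at most $2.47$ dB as $\beta\to0$ and to at most $2.18$ dB for $K=o(\sqrt n)$ (Theorem~\ref{thm:cone}).

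Several ideas come from elsewhere. Counting only linearly independent competitors is the list-decoding argument of Zyablov and Pinsker \cite{ZP}, of which we use a metric version. The link between additive codes and the peak of a convolution power, and the use of one-sided densities to flatten that peak, are known for generalized Sidon sets \cite{SS,CRV}. Green \cite{Green} used the near-Gaussian shape of high convolution powers to bound such sets. The proof of Theorem~\ref{thm:heavy} uses the control representation of exponential moments \cite{DE}.

\emph{Notations}: Logarithms are natural, $Q$ is the standard Gaussian tail function, and $\gamma$ is Euler's constant. The indicator vector of a set $S$ is $\one_S$. Positive constants $c,C$ may change between lines and, unless called absolute, may depend on the fixed parameters. We often use the bound $(2\pi eD/n)^{n/2}$ on the volume of a ball of squared radius $D$ in $\R^n$.

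\section{System Model}

A codebook consists of $x_1,\dots,x_M\in\R^n$ with $\|x_j\|^2\le nP$. When the $K$-subset $S\subset[M]$ is transmitted, the receiver sees
\begin{equation}
Y=x_S+Z,\qquad x_S\triangleq\sum_{j\in S}x_j,
\end{equation}
where $Z\sim\N(0,I_n)$. A decoder maps $Y$ to a $K$-subset, and $P_e(S)$ is the probability over $Z$ that its output is not $S$. The sum rate is
\begin{equation}
R\triangleq\frac1n\log\binom MK .
\end{equation}

Throughout the paper, $P>0$ and $\varepsilon\in(0,1/2)$ are fixed, and
\begin{equation}
K=K(n)\to\infty,\qquad K=O(n).
\end{equation}
Let $R_{\max}(n)$ be the largest rate with $P_e(S)\le\varepsilon$ for all $S$. Let $R_{\rm avg}(n)$ be the largest rate for which the average of $P_e(S)$ is at most $\varepsilon$. The \emph{maximal-error penalty} is
\begin{equation}
\Delta_n\triangleq\tfrac12\log(KP)-R_{\max}(n).
\end{equation}

Increasing $M$ by one multiplies $\binom MK$ by at most $K+1$, so any target rate can be met to within $o(1)$. One extra coordinate, ignored by the decoder, makes all energies equal. Our results therefore also hold if the codewords must lie on $\mathbb S^{n-1}(\sqrt{nP})$.

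\section{Crowded Subsets}

\begin{defn}(\textit{Crowding})
Let $X_1,\dots,X_K$ be independent and uniform on the codebook. For $\theta>0$, put
\begin{equation}
\Psi_\theta\triangleq\sup_{y\in\R^n}\E\exp\Big(-\frac{\|X_1+\dots+X_K-y\|^2}{2\theta KP}\Big).
\end{equation}
\end{defn}

An average-error code may give up a crowded region that contains an exponentially small fraction of the sums. A maximal-error code may not.

\begin{lemma}\label{lem:crowd}
Fix $\theta>0$. Every sequence of codes with maximal error at most $\varepsilon$ and $R\to\infty$ satisfies
\begin{equation}
R\le\frac12\log\frac{\theta KP}{e}-\frac1n\log\Psi_\theta+o(1).
\end{equation}
\end{lemma}

Appendix~\ref{app:crowd} proves this by packing the decoding regions. In the two converses below we may assume $R\ge\frac14\log K$, since smaller rates already satisfy the claimed bounds.

\begin{thm}\label{thm:gap}
The penalty satisfies $\liminf_n\Delta_n\ge\frac12\log(e/2)$.
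\end{thm}

\begin{proof}
Put $v=\theta KP$. Let $\phi$ be the characteristic function of $X_1$, and let $f$ be the density of $\sum_kX_k$ plus independent $\N(0,vI)$ noise. By Plancherel's identity,
\begin{align}
(2\pi v)^{-n/2}\Psi_\theta&=\|f\|_\infty\ge\int f^2\nonumber\\
&=(2\pi)^{-n}\int|\phi(\xi)|^{2K}e^{-v\|\xi\|^2}d\xi.\label{eq:planch}
\end{align}
Let $s=1/(2(KP+v))$ and $\xi\sim\N(0,sI)$. Since $\E\|X_1-X_2\|^2\le2nP$, Jensen's inequality gives
\[
\E|\phi(\xi)|^2=\E e^{-s\|X_1-X_2\|^2/2}\ge e^{-snP}=e^{-o(n)}.
\]
Fix a small $\delta>0$ and let $A$ be the shell $|\|\xi\|^2-sn|\le\delta sn$. Its complement has probability at most $e^{-cn}$, and $|\phi|\le1$. Hence $\E[|\phi|^2\one_A]\ge(1-\delta)e^{-snP}$ for large $n$. Applying Jensen's inequality again,
\[
\E[|\phi|^{2K}\one_A]\ge(1-\delta)^Ke^{-snKP}.
\]
On $A$, the density of $\xi$ is at most $(2\pi s)^{-n/2}e^{-(1-\delta)n/2}$. As $s(KP+v)=1/2$ and $K=O(n)$, the last integral in \eqref{eq:planch} is at least $(2\pi s)^{n/2}e^{-O(\delta n)}$. Therefore
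\[
\Psi_\theta\ge\Big(\frac{\theta}{2(1+\theta)}\Big)^{n/2}e^{-O(\delta n)}.
\]
Apply Lemma~\ref{lem:crowd} and let $\delta,\theta\to0$.
\end{proof}

Passing to $\int f^2$ removes the phase of $\phi$ at the cost of a factor of two in power. At heavy load each codeword is a small step, and this factor can be recovered.

\begin{thm}\label{thm:heavy}
There is an absolute constant $C$ such that, if $K/n\to\beta>0$, then
\begin{equation}
\liminf_n\Delta_n\ge\tfrac12-C\beta^{-1/21}.
\end{equation}
\end{thm}

\begin{proof}
In outline, we draw the codewords one at a time and bias each draw slightly, so that the partial sum is steered toward its mean. For small steps, the relative entropy spent on steering is asymptotically no larger than it would be for Gaussian steps. Every codebook is thus almost as crowded as a Gaussian law. Appendix~\ref{app:heavy} contains the details.
\end{proof}

\section{Geometric Decoding of Every Subset}

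We use the maximum-likelihood decoder, which minimizes $\|Y-x_S\|$. The next theorem converts a bound on the peak density of a sum into a guarantee for all subsets.

\begin{thm}\label{thm:coding}
Fix $a>0$ and $\eta,\delta\in(0,1)$. Draw the codewords independently as $x_j=w_j+g_j$, where the $w_j$ have a common law and $g_j\sim\N(0,aI)$ is independent of $w_j$. Suppose that the sum of $\lceil(1-\eta)K\rceil$ codewords has density at most $e^{-nh}$, and that
\begin{align}
R&\le h-\tfrac12\log(2\pi e)-2\delta,\label{eq:hyp1}\\
R&\le\tfrac12\log K+O(1).\label{eq:hyp2}
\end{align}
Define
\begin{equation}
D\triangleq\min\{an,\ 2(1-\delta)aKn\,e^{-4R-1}\}.\label{eq:D}
\end{equation}
With probability tending to one over the codebook,
\begin{equation}
\max_SP_e(S)\le Q(\sqrt D/2)+e^{-c\max\{D,\,n/\sqrt K\}}.\label{eq:coding}
\end{equation}
\end{thm}

\begin{proof}
We outline the argument given in Appendix~\ref{app:coding}. Competitors of $S$ whose indicator vectors are robustly linearly independent each cost a factor $e^{-\delta n}$ in probability. After $O(\log K)$ of them, this outweighs the number of choices of $S$. So, for every $S$, almost all errors are caused by subsets near one subspace of dimension $O(\log K)$. These subsets form only $e^{O(\log^2K)}$ clusters, each with at most one dangerous member. Finally, $x_S$ has no neighbor within squared distance $D$, and at most one within squared distance $cn/\sqrt K$.
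\end{proof}

Since $(M/K)^K\le\binom MK$, condition \eqref{eq:hyp2} gives
\begin{equation}
\sqrt K\log M\le\sqrt K\log K+nR/\sqrt K=o(n).\label{eq:logM}
\end{equation}
In particular, $\max_j\|g_j\|^2\le(1+o(1))an$ with probability tending to one. We use this to enforce the power constraint below.

\section{Maximal Error Probabilities}

We first record the average-error benchmark. It follows from standard arguments (compare \cite{Polyanskiy,RXZ}), and Appendix~\ref{app:avg} proves it at the precision we need.

\begin{thm}\label{thm:avg}
For every fixed error level $\varepsilon\in(0,1)$,
\[
\tfrac12\log(KP)-o(1)\le R_{\rm avg}(n)\le\tfrac12\log\tfrac{KP}{1-\varepsilon}+o(1).
\]
\end{thm}

Together with Theorem~\ref{thm:gap}, this shows that $R_{\max}$ stays a positive constant below $R_{\rm avg}$. Their leading terms nevertheless agree.

\begin{thm}\label{thm:threshold}
Let $K=\lfloor\beta n\rfloor$ and $M=\lfloor n^d\rfloor$, with $\beta>0$ and $d>1$. If $\beta<1/(2(d-1))$, then for large $n$ there are codebooks with
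\begin{equation}
\max_SP_e(S)\le\exp\big(-c\,n^{\min\{1,\,2-4\beta(d-1)\}}\big).
\end{equation}
If $\beta>1/(2(d-1))$, then even the average error tends to one for every sequence of codes.
\end{thm}

\begin{proof}
Here $R=\beta(d-1)\log n+O(1)$. For the first claim, apply Theorem~\ref{thm:coding} with $w_j=0$, $a=P/2$ and $\eta=\delta=1/2$. Then $h=\frac12\log n+O(1)$ and $D\ge c\,n^{\min\{1,2-4\beta(d-1)\}}$. The second claim follows from Theorem~\ref{thm:avg}.
\end{proof}

The guaranteed squared distance $D$ is proportional to $n$ only for $\beta\le1/(4(d-1))$. That is where the superimposed-code argument stops.

\begin{thm}\label{thm:gauss}
Let $q=Q^{-1}(\varepsilon)$ and $K/n\to\beta\ge0$. With $\log0=-\infty$,
\begin{equation}
\limsup_n\Delta_n\le\max\big\{\tfrac12,\ \tfrac14\log(2eq^2\beta P)\big\}.
\end{equation}
Consequently, if $\beta>0$ and $2q^2\beta P\le e$, then every limit point of $\Delta_n$ lies in $[\frac12-C\beta^{-1/21},\frac12]$, with $C$ absolute.
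\end{thm}

\begin{proof}
Fix $\zeta>0$ and take
\[
R=\min\Big\{\frac12\log\frac{KP}e,\ \frac14\log\frac{KPn}{2eq^2}\Big\}-\zeta+o(1).
\]
Use Theorem~\ref{thm:coding} with $w_j=0$, $a=(1-\eta)P$ and $h=\frac12\log(2\pi(1-\eta)^2KP)$. For small $\eta,\delta$ and large $n$, its hypotheses hold and $D\ge4q^2e^{\zeta}$. The right side of \eqref{eq:coding} is then below $\varepsilon$. Let $\zeta\to0$. The last statement follows from Theorem~\ref{thm:heavy}.
\end{proof}

The penalty $1/2$ reflects the fact that a Gaussian density is $e^{n/2}$ times larger at its center than at a typical point. Codewords drawn from a cone can give a flatter sum.

\begin{thm}\label{thm:cone}
(a) For every $\zeta>0$ there is $\beta_0=\beta_0(\zeta,P,\varepsilon)>0$ such that $K\le\beta_0n$ implies
\[
\limsup_n\Delta_n\le\tfrac12(\log\pi-\gamma)+\zeta<0.284+\zeta.
\]
(b) If $K=o(\sqrt n)$, then $\limsup_n\Delta_n\le1/4$.
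\end{thm}

\begin{proof}
Both constructions take an approximate $K$th convolution root of Lebesgue measure on a cone. For (a) the cone is the positive orthant, and the root is a product of power-law densities. For (b) the cone consists of positive semidefinite matrices, and the root is carried by matrices of low rank. A small Gaussian perturbation makes Theorem~\ref{thm:coding} applicable. The computations are in Appendix~\ref{app:cone}.
\end{proof}

\section{Conclusion}

With $\beta n$ active users, $n^d$ shared codewords and fixed power, recovery of every subset has the same threshold $\beta=1/(2(d-1))$ as recovery of a random subset. The two criteria differ in the constant term of the sum rate. The penalty is asymptotically between $0.153$ and $0.25$ nat when $K\to\infty$ with $K=o(\sqrt n)$. It tends to $0.5$ nat as $\beta\to\infty$ with $2q^2\beta P\le e$. We have not determined it at a fixed load, and we do not know whether $1/4$ is optimal at light load. Efficient decoding of every subset up to the threshold is also open.

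\appendices

\section{Proof of Lemma \ref{lem:crowd}}\label{app:crowd}

\subsubsection{Packing}
Let $\mathcal A$ be a family of subsets with $P_e(S)\le\varepsilon'$ for a fixed $\varepsilon'<1$, and let $v\to\infty$. We claim that, uniformly in $y$,
\begin{equation}
\sum_{S\in\mathcal A}e^{-\|x_S-y\|^2/(2v)}\le(v/e)^{n/2}e^{o(n)}.\label{eq:pack}
\end{equation}
Let $E_S$ be the set of points $u$ decoded to $S$ that satisfy $|\|u-x_S\|^2-n|\le C\sqrt n$. By Chebyshev's inequality, $x_S+Z\in E_S$ with probability at least $(1-\varepsilon')/2$ if $C$ is large. The bound on the noise density over this shell gives
\[
\mathrm{vol}(E_S)\ge(2\pi e)^{n/2}e^{-O(\sqrt n)}.
\]
For $u\in E_S$, $\kappa=v^{-1/2}$ and large $n$,
\[
\frac{\|u-y\|^2}{2v(1+\kappa)}\le\frac{\|x_S-y\|^2}{2v}+\frac{n}{\kappa v}.
\]
The sets $E_S$ are disjoint, and $e^{-\|u-y\|^2/(2v(1+\kappa))}$ has integral $(2\pi v(1+\kappa))^{n/2}$. Integrating over their union proves \eqref{eq:pack}.

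\subsubsection{Smaller subsets}
Now take $v=\theta KP$. Let $\psi_k=\sup_y\E e^{-\|x_A-y\|^2/(2v)}$, where $A$ is a uniform $k$-subset. Since every subset is decodable, \eqref{eq:pack} gives
\begin{equation}
\psi_K\le e^{-nR}(v/e)^{n/2}e^{o(n)}.\label{eq:psiK}
\end{equation}
For $k=K-r$, extend $A$ by a uniform $r$-subset $B$ of its complement. Then $\E[x_{A\cup B}\mid A]=\lambda x_A+y_0$, where $\lambda=1-r/(M-k)\in[0,1]$ and $y_0$ does not depend on $A$. The conditional covariance has trace at most $rnP$. Thus
\[
\E[\|x_{A\cup B}-\lambda y-y_0\|^2\mid A]\le\|x_A-y\|^2+rnP,
\]
and Jensen's inequality yields $\psi_{K-r}\le e^{rn/(2\theta K)}\psi_K$.

\subsubsection{Repeated indices}
Put $s=n/(\theta K)$. From $\binom MK\le(eM/K)^K$, $R\to\infty$ and $K=O(n)$, we obtain
\begin{equation}
e^sK/M\le e^{1-(R-1/\theta)n/K}\to0.\label{eq:rare}
\end{equation}
Draw $K$ independent uniform indices. Condition on the positions and values of those that occur more than once, and let $r$ be the number of these positions. Their contribution to the sum only shifts $y$. The other indices form a uniform $(K-r)$-subset of a set with at least $M-K$ elements. This law is at most $e^{K^2/(M-2K)}=e^{o(n)}$ times the uniform law on all $(K-r)$-subsets. Hence
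\[
\Psi_\theta\le e^{o(n)}\psi_K\,\E e^{sr/2}.
\]
At least $r/2$ draws repeat an earlier index, and each draw does so with conditional probability at most $K/M$. By \eqref{eq:rare}, $\E e^{sr/2}\le(1+e^sK/M)^K=e^{o(n)}$. Combining this with \eqref{eq:psiK} proves the lemma.\hfill$\square$

\section{Proof of Theorem \ref{thm:heavy}}\label{app:heavy}

\begin{lemma}\label{lem:control}
Let $X_1,\dots,X_K$ be i.i.d. with a centered law $\mu$ of covariance $\Sigma$. Suppose that $K\Sigma\preceq\Lambda I$ with $\Lambda\ge1$, and that $\|X_1\|^2\le b\le8^{-4}$. For $T=\sum_kX_k$ and an absolute constant $C$,
\[
-\log\E e^{-\|T\|^2/2}\le\tfrac12\log\det(I+K\Sigma)+C\Lambda^4b^{1/4}n.
\]
\end{lemma}

\begin{proof}
For any law $\pi$ of $(X_1,\dots,X_K)$, Jensen's inequality bounds the left side by
\begin{equation}
\mathrm{KL}(\pi\|\mu^{\otimes K})+\tfrac12\E_\pi\|T\|^2.\label{eq:gibbs}
\end{equation}
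We construct $\pi$ sequentially, and all expectations below are under $\pi$. Put $\delta=b^{1/4}$ and
\begin{gather*}
G_j=(I+(K-j)\Sigma)^{-1},\qquad m_k=\sum_{j<k}G_jB_j,\\
B_j=X_j-\E[X_j\mid X_1,\dots,X_{j-1}].
\end{gather*}
Let $u_k(x)$ be $\langle m_k,x\rangle$ clipped to $[-\delta,\delta]$. Given the past, draw $X_k$ with density $1-u_k+\int u_k\,d\mu$ relative to $\mu$.

This density lies in $[1-2\delta,1+2\delta]$. The conditional covariance of $B_k$ is therefore at most $(1+2\delta)\Sigma$. By Taylor's theorem, the conditional relative entropy of step $k$ is at most $m_k^\top\Sigma m_k/(2(1-2\delta))$. The conditional mean of $X_k$ is $-\Sigma m_k+e_k$, where
\[
e_k=\int(\langle m_k,x\rangle-u_k(x))\,x\,d\mu(x).
\]
Since $I-(K-j)\Sigma G_j=G_j$, summation gives
\begin{equation}
T=m_{K+1}+\sum_ke_k.\label{eq:T}
\end{equation}

We next bound the clipping error. Clipping changes a number $z$ by at most $z^2/\delta$, so Cauchy--Schwarz gives
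\[
\|e_k\|^2\le\frac{\Lambda}{K\delta^2}\int\langle m_k,x\rangle^4d\mu(x).
\]
For fixed $x$, the process $\langle m_k,x\rangle$ is a martingale with increments bounded by $2b$. Its conditional variances are at most $\sigma_x^2/K$, where $\sigma_x^2=2Kx^\top\Sigma x\le2\Lambda b$. Expanding the fourth power one step at a time,
\[
\E\langle m_k,x\rangle^4\le\sigma_x^2(6\sigma_x^2+8b\sigma_x+4b^2)\le28\Lambda b\,\sigma_x^2.
\]
Also $\int\sigma_x^2d\mu=2K\tr\Sigma^2\le2\Lambda^2n/K$. It follows that
\[
\E\Big\|\sum_ke_k\Big\|^2\le56\Lambda^4b^{1/2}n.
\]
Because $\E\|m_{K+1}\|^2\le2\Lambda n$, identity \eqref{eq:T} now gives
\[
\E\|T\|^2\le\E\|m_{K+1}\|^2+C\Lambda^4b^{1/4}n.
\]

Finally, the martingale differences are orthogonal, so
\begin{align*}
&\sum_{k\le K}\E\,m_k^\top\Sigma m_k+\E\|m_{K+1}\|^2\\
&\qquad\le(1+2\delta)\sum_{j\le K}\tr(\Sigma G_j)\\
&\qquad\le(1+2\delta)\big(\log\det(I+K\Sigma)+\tr\Sigma\big).
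\end{align*}
The last step compares a sum with an integral for each eigenvalue of $\Sigma$. Substitute these bounds into \eqref{eq:gibbs}, using $\log\det(I+K\Sigma)\le\Lambda n$ and $\tr\Sigma\le b$.
\end{proof}

To prove the theorem, we may assume that $\beta$ is large, since Theorem~\ref{thm:gap} covers bounded $\beta$ after enlarging $C$. Let $X_k$ be uniform on the codebook, and set
\[
\bar X_k=(X_k-\E X_k)/\sqrt{KP},\qquad \bar T=\sum_k\bar X_k.
\]
The covariance $H$ of $\bar T$ has trace at most $n$, and $\|\bar X_k\|^2\le4n/K$. Fix $\theta\le1$ and put $V=\theta(I+H)$.

The density of $\bar T+\N(0,\theta I)$ has supremum $(2\pi\theta)^{-n/2}\Psi_\theta$. Adding more independent noise cannot increase it. Evaluating the density of $\bar T+\N(0,V)$ at zero therefore gives
\[
\Psi_\theta\ge\theta^{n/2}(\det V)^{-1/2}\,\E e^{-\|V^{-1/2}\bar T\|^2/2}.
\]
Apply Lemma~\ref{lem:control} to $V^{-1/2}\bar X_k$, with $\Lambda=1/\theta$ and $b=4n/(K\theta)$. By the arithmetic--geometric mean inequality, $\det(V+H)\le(1+2\theta)^n$. Lemma~\ref{lem:crowd} then yields
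\[
R\le\frac12\log\frac{(1+2\theta)KP}{e}+C\theta^{-17/4}\beta^{-1/4}+o(1).
\]
Take $\theta=\beta^{-1/21}$.\hfill$\square$

\section{Proof of Theorem \ref{thm:coding}}\label{app:coding}

For $t\le K$ we have
\begin{equation}
\binom Mt\le e^{K}(M/K)^t\le e^{K+nRt/K}.\label{eq:count}
\end{equation}

\subsubsection{Pairs}
Let $t=|S\setminus S'|\ge1$. There are at most $\binom Mt^2$ differences $\one_S-\one_{S'}$ with this value of $t$. Given the $w_j$, the vector $x_S-x_{S'}$ is Gaussian with covariance $2taI$. Hence, for every $u>0$,
\begin{equation}
\PP[\|x_S-x_{S'}\|^2\le u]\le\Big(\frac{eu}{2tan}\Big)^{n/2}.\label{eq:small}
\end{equation}
A shift can only decrease the Gaussian measure of a centered ball. For $u=atn$, the probability is therefore also at most $\PP[\chi_n^2\le n/2]\le e^{-n/16}$. By \eqref{eq:logM} and a union bound, with probability tending to one,
\begin{equation}
\|x_S-x_{S'}\|^2\ge atn\quad\text{whenever }t\le8\sqrt K.\label{eq:rip}
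\end{equation}
For $\sqrt K<t\le K/8$, the number of differences is at most $e^{O(n)}K^{n/8}$, by \eqref{eq:hyp2} and \eqref{eq:count}. At $u=an$, the bound \eqref{eq:small} is at most $e^{O(n)}K^{-n/4}$. So, with probability tending to one,
\begin{equation}
\|x_S-x_{S'}\|^2\ge an\quad\text{whenever }t\le K/8.\label{eq:mid}
\end{equation}

For larger $t$, use \eqref{eq:small} with $u=D$. If $K/8<t\le(1-\delta/2)K$, the expected number of violating differences is at most
\[
e^{O(n)}e^{2nRt/K}\min\{K^{-n/2},e^{-2nR}\}\le e^{O(n)}K^{-\delta n/4}.
\]
Here the minimum was bounded by the geometric mean with weights $1-t/K$ and $t/K$. There are at most $e^{2nR}$ remaining pairs, and together they contribute at most $((1-\delta)/(1-\delta/2))^{n/2}$. Thus, with probability tending to one, all squared distances are at least $D$.

\subsubsection{Triples}
Suppose that two other sums lie within squared distance $D'=c_0n/\sqrt K$ of $x_S$. By \eqref{eq:mid}, the three indicator vectors form a triangle with all squared side lengths at least $K/4$. A triangle with vertices in $\{0,1\}^M$ has no obtuse angle, so its largest angle lies in $[\pi/3,\pi/2]$. The Gram determinant of any two of its sides is therefore at least $\frac34(K/4)^2$.

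Bounding the joint Gaussian density of the two differences shows that such a triple has probability at most
\[
\big(CD'/(nK)\big)^n=(Cc_0)^nK^{-3n/2}.
\]
There are at most $e^{3nR}\le e^{O(n)}K^{3n/2}$ triples. For small $c_0$, with probability tending to one, every sum has at most one neighbor within squared distance $D'$.

\subsubsection{Competitors far from a subspace}
Put $r^2=(1+\delta)n$ and $L=\lceil2(R+1)/\delta\rceil=O(\log K)$. Call $S'$ \emph{far} from a subspace $W\subset\R^M$ if $\mathrm{dist}^2(\one_{S'},W)\ge\sqrt K$, and \emph{near} otherwise. Let $p(S,W)$ be the probability over $Z$ that some far $S'$ satisfies $\|x_S+Z-x_{S'}\|\le r$.

We claim that, with probability at least $1-e^{-n}$, every $S$ has a subspace $W$ with
\begin{equation}
\dim W\le L,\qquad p(S,W)\le e^{-\delta n/2}.\label{eq:claim}
\end{equation}

Draw independent noises $Z_1,\dots,Z_L$. A \emph{chain} is a sequence $S_0,\dots,S_L$ in which each $S_l$, $l\ge1$, is far from $W_{l-1}=\mathrm{span}(\one_{S_0},\dots,\one_{S_{l-1}})$. It \emph{occurs} if
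\begin{equation}
\|x_{S_0}+Z_l-x_{S_l}\|\le r\quad\text{for }l=1,\dots,L.\label{eq:occur}
\end{equation}
If \eqref{eq:claim} fails for some $S$, we can start at $S_0=S$ and extend the sequence one step at a time. Given such a codebook, some chain occurs with probability at least $e^{-\delta nL/2}$.

Now fix a chain, and write $U=S_0\cup\dots\cup S_{l-1}$ and $f=|S_l\setminus U|$. Condition on $Z_1,\dots,Z_l$, on $(w_j)_{j\in U}$, and on the sums $g_{S_0},\dots,g_{S_{l-1}}$. This determines $x_{S_0}$ and the first $l-1$ events in \eqref{eq:occur}. The conditional density of $x_{S_l}$ has two bounds.
\begin{itemize}
\item If $f\ge(1-\eta)K$, it is at most $e^{-nh}$. Indeed, the codewords outside $U$ are independent of the conditioning and of those inside $U$.
\item It is always at most $(2\pi a\max\{f,\sqrt K\})^{-n/2}$. Indeed, the component $z$ of $\one_{S_l}$ orthogonal to $W_{l-1}$ has $\|z\|^2\ge\max\{f,\sqrt K\}$, and $\sum_jz_jg_j$ is independent of the conditioning and of all the $w_j$.
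\end{itemize}
Multiply these bounds by the volume of a ball of radius $r$ and sum over the choices of $S_l$. By \eqref{eq:hyp1}, the choices with $f\ge(1-\eta)K$ contribute at most $e^{-3\delta n/2}$.

For each smaller $f$, there are at most $(eL)^K\binom Mf$ choices, since $|U|\le LK$. By \eqref{eq:hyp2} and \eqref{eq:count}, their total contribution is at most
\begin{align}
&e^{O(n\log\log K)}\sum_{f<(1-\eta)K}\frac{K^{nf/(2K)}}{\max\{f,\sqrt K\}^{n/2}}\nonumber\\
&\qquad\le e^{O(n\log\log K)}K^{-n\min\{1/8,\eta/2\}}.\label{eq:stale}
\end{align}
The last step treats $f\le K/4$ and $f>K/4$ separately.

The sum over $S_l$ is thus at most $e^{-\delta n}$ for large $n$, whatever the preceding sets are. The expected number of occurring chains is at most $e^{nR-\delta nL}$. Hence \eqref{eq:claim} fails with probability at most $e^{nR-\delta nL/2}\le e^{-n}$.

\subsubsection{Competitors near the subspace}
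Fix a codebook with all the properties above, a subset $S$, and a subspace $W$ satisfying \eqref{eq:claim}. An error requires $\|Y-x_{S'}\|\le\|Z\|$ for some $S'\ne S$. Far competitors cause this with probability at most
\[
\PP[\|Z\|>r]+p(S,W)\le e^{-cn}.
\]

The ball of radius $\sqrt K$ in $W$ has a $1$-net with at most $(3\sqrt K)^L=e^{O(\log^2K)}$ points. Assign each near $S'\ne S$ to a net point within distance $2K^{1/4}$ of $\one_{S'}$. Two members of a resulting cluster have $t\le8\sqrt K$, so \eqref{eq:rip} applies to them.

In each cluster, choose a leader $S^*$ whose sum is closest to $x_S$. Any other member $S'$, with $t=|S'\setminus S^*|$, satisfies
\[
\|x_{S'}-x_S\|\ge\tfrac12\|x_{S'}-x_{S^*}\|\ge\tfrac12\sqrt{atn}.
\]
A competitor at squared distance $u$ beats $S$ with probability $Q(\sqrt u/2)\le e^{-u/8}$. The nonleaders of one cluster therefore contribute at most $\sum_{t\ge1}M^{2t}e^{-atn/32}\le e^{-cn}$. The closest leader contributes at most $Q(\sqrt D/2)$. Every other leader is at squared distance at least $\max\{D,D'\}$. Altogether,
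\[
P_e(S)\le Q(\sqrt D/2)+e^{O(\log^2K)}\big(e^{-\max\{D,D'\}/8}+e^{-cn}\big).
\]
Since $c\sqrt n\le\max\{D,D'\}\le Cn$, this proves \eqref{eq:coding}.\hfill$\square$

\section{Proof of Theorem \ref{thm:avg}}\label{app:avg}

For the upper bound, fix $\varepsilon'\in(\varepsilon,1)$ and $A>1/(1-\varepsilon/\varepsilon')$. For a uniform subset $S$, we have $\E\|x_S-\E x_S\|^2\le nKP$. By Markov's inequality, a fixed positive fraction of the subsets satisfy both $P_e(S)\le\varepsilon'$ and $\|x_S-\E x_S\|^2\le AnKP$. Apply \eqref{eq:pack} to them with $y=\E x_S$ and $v=AKP$. This gives $R\le\frac12\log(AKP)+o(1)$. Let $\varepsilon'\to1$ and $A\to1/(1-\varepsilon)$.

For the lower bound, use Gaussian codewords of variance $a=(1-\eta)P$ at rate $\frac12\log(KP)-\zeta+o(1)$. We may restrict to the event that \eqref{eq:rip} and the power constraint hold. Fix $S$ and put $r^2=(1+\eta)n$. With probability tending to one, $\|Z\|\le r$ and $\|Y\|^2\ge(1-\eta)nKa$.

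Competitors with $t\le\sqrt K$ contribute at most $\sum_{t\ge1}M^{2t}e^{-atn/8}\to0$. Those with $\sqrt K<t<(1-\eta)K$ are covered by \eqref{eq:stale}, with $U=S$. For any remaining $S'$, the conditional law of $x_{S'}$ given $Y$ is Gaussian. Its mean is $\lambda Y$ with $0\le\lambda\le\eta$, and its variance per coordinate lies in $[(1-\eta)Ka,Ka]$. On the stated event for $Y$,
\[
\PP[\|x_{S'}-Y\|\le r\mid Y]\le(KP)^{-n/2}e^{O(\eta n)+o(n)}.
\]
A union bound finishes the proof when $\eta$ is small compared with $\zeta$.\hfill$\square$

\section{Proof of Theorem \ref{thm:cone}}\label{app:cone}

Fix a small $\eta$, and put $k=\lceil(1-\eta)K\rceil$, $\delta=\eta$ and $a=\eta^2P/2$. We will arrange that $\|w_j\|\le(1-\eta)\sqrt{nP}$. The codewords $w_j+g_j$ then meet the power constraint with probability tending to one.

For $R\le\frac12\log(KP)$, definition \eqref{eq:D} gives
\[
D\ge\min\{an,\ (1-\eta)\eta^2n/(eKP)\}.
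\]
The bound \eqref{eq:coding} is therefore below $\varepsilon$ once $K/n$ is small enough and $n$ is large. It remains to compute $h$.

\subsubsection{The positive orthant}
Let $u$ have independent coordinates with density
\[
\frac{2\,t^{1/k-1}e^{-t^2}}{\Gamma(1/(2k))},\qquad t>0.
\]
Then $\|u\|^2$ has a gamma law with mean and variance $m=n/(2k)$. Condition on $|\|u\|^2-m|\le\eta m$, which has probability at least $1/2$ if $K\le\eta^2n/4$. The conditioned density is at most
\[
2e^{-(1-\eta)m}\Big(\frac2{\Gamma(1/(2k))}\Big)^n\prod_{i=1}^nu_i^{1/k-1}.
\]
The $k$-fold convolution of $t^{1/k-1}$ on $(0,\infty)$ is the constant $\Gamma(1/k)^k$. The sum of $k$ copies of $u$ thus has density at most
\[
2^ke^{-(1-\eta)n/2}\Big(\frac{\Gamma(1+1/k)}{\Gamma(1+1/(2k))}\Big)^{kn}.
\]
Since $\log\Gamma(1+z)=-\gamma z+O(z^2)$, this is $e^{-(1+\gamma)n/2+O(\eta n)}$.

Take $w=\lambda u$, where $\lambda^2(1+\eta)m=(1-\eta)^2nP$. Then $\lambda^2=2KP(1+O(\eta))$. Adding the $g_j$ cannot increase the peak density, so we may use
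\[
h=\tfrac12\log(2KP)+\tfrac12(1+\gamma)-O(\eta).
\]
By \eqref{eq:hyp1}, the penalty is at most $\frac12(\log\pi-\gamma)+O(\eta)$. This proves (a).

\subsubsection{Positive semidefinite matrices}
Let $N$ be the largest integer with $N(N+1)/2\le n$. Put $r=\lceil(N+1)/k\rceil$ and $p=kr$. Since $K=o(\sqrt n)$, we have $p\ge N+1$ and $p/N\to1$.

Let $H$ be an $N\times r$ standard Gaussian matrix. Let $u$ list the entries on and above the diagonal of $HH^\top-rI$, so that $\E\|u\|^2=(1+o(1))rn$. Condition on
\[
\|u\|^2\le(1+\eta)\E\|u\|^2,\quad \tr HH^\top\ge(1-N^{-1/4})Nr.
\]
By the inequalities of Markov and Chebyshev, this event has probability at least $\eta/3$ for large $n$.

Without conditioning, the sum $A$ of $k$ copies of $HH^\top$ has the Wishart density \cite[Theorem 3.2.1]{Muirhead}
\[
\frac{(\det A)^{(p-N-1)/2}e^{-\tr A/2}}{2^{Np/2}\pi^{N(N-1)/4}\prod_{j=0}^{N-1}\Gamma((p-j)/2)}
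\]
on positive definite matrices. Conditioning multiplies this bound by at most $(3/\eta)^k=e^{o(n)}$ and forces $\tau\triangleq\tr A/N\ge(1-N^{-1/4})p$.

We have $\det A\le\tau^N$, and $\tau^{p-N-1}e^{-\tau}$ is decreasing on this range. The logarithm of the numerator is therefore at most
\[
\tfrac12N(p-N)\log p-\tfrac12N^2+o(N^2).
\]
By Stirling's formula and $\int_0^1z(\log z-1)\,dz=-3/4$, the logarithm of the denominator is
\[
\tfrac12Np\log p+\tfrac14N^2\log(2\pi/p)-\tfrac38N^2+o(N^2).
\]
Since $n=N^2/2+O(N)$, the conditioned sum has density at most $(2\pi p)^{-n/2}e^{-n/4+o(n)}$.

Let $w$ be $\lambda u$ padded with zeros, where $\lambda^2=(1+O(\eta))P/r$ is chosen to meet the norm bound. Then $\lambda^2p=(1+O(\eta))KP$. After the $g_j$ are added, the at most $N$ padded coordinates affect the density bound only by $e^{o(n)}$. We may thus use
\[
h=\tfrac12\log(2\pi KP)+\tfrac14-O(\eta).
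\]
By \eqref{eq:hyp1}, the penalty is at most $\frac14+O(\eta)$. Letting $\eta\to0$ proves (b).\hfill$\square$

\begin{thebibliography}{99}
\bibitem{Polyanskiy} Y. Polyanskiy, ``A perspective on massive random-access,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{Chen} X. Chen, T.-Y. Chen, and D. Guo, ``Capacity of Gaussian many-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{Mir} N. Mirhosseini, ``Hemispherical concentration subset recovery in many-access Gaussian multiple-access channels,'' arXiv:2604.03987, 2026.
\bibitem{Dueck} G. Dueck, ``Maximal error capacity regions are smaller than average error capacity regions for multi-user channels,'' \emph{Probl. Control Inf. Theory}, vol. 7, 1978.
\bibitem{EG} T. Ericson and L. Gy\"orfi, ``Superimposed codes in $\R^n$,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.
\bibitem{FR} Z. F\"uredi and M. Ruszink\'o, ``An improved upper bound of the rate of Euclidean superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
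\bibitem{RXZ} G. Reeves, J. Xu, and I. Zadik, ``The all-or-nothing phenomenon in sparse linear regression,'' arXiv:1903.05046, 2019.
\bibitem{ZP} V. V. Zyablov and M. S. Pinsker, ``List concatenated decoding,'' \emph{Probl. Inf. Transm.}, vol. 17, 1981.
\bibitem{SS} A. Schinzel and W. M. Schmidt, ``Comparison of $L^1$- and $L^\infty$-norms of squares of polynomials,'' \emph{Acta Arith.}, vol. 104, 2002.
\bibitem{CRV} J. Cilleruelo, I. Ruzsa, and C. Vinuesa, ``Generalized Sidon sets,'' \emph{Adv. Math.}, vol. 225, 2010.
\bibitem{Green} B. Green, ``The number of squares and $B_h[g]$ sets,'' \emph{Acta Arith.}, vol. 100, 2001.
\bibitem{DE} P. Dupuis and R. S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.
\bibitem{Muirhead} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\end{thebibliography}

\end{document}
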